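# EigenGame Converges in Parallel: Global Rates from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

EigenGame (Gemp et al., 2021) finds the top $k$ principal components by letting $k$ players ascend their own utilities. Its convergence theorem requires the players to take turns, and its rate assumes a warm start and grows factorially in $k$. We analyze simultaneous full-batch play from a random start. After adding a multiple of the identity to the covariance matrix, which preserves the equilibrium, we prove a gap-free rate and a linear rate for every step size. For large steps, $O\big(\frac{\lambda_1}{g}\log^2(2k)\log\frac{d}{\delta\theta}\big)$ rounds bring every player within angle $\theta$ of its component with probability $1-\delta$. Here $d$ is the dimension, $\lambda_1$ is the top eigenvalue and $g$ is the smallest of the top $k$ eigengaps. Without the shift, we prove bounds that are polynomial in $k$ and logarithmic in $1/\theta$, both for the original sequential updates and for the large-step limit of the original parallel updates.

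## 1 Introduction

The *principal components* of a dataset $X\in\mathbb R^{n\times d}$ are the leading eigenvectors of $M=X^\top X$. Most iterative methods keep their estimates of these vectors apart by orthonormalizing them centrally. Gemp et al. (2021) instead give each estimate to a player, who is rewarded for variance and penalized for aligning with earlier players. The principal components are the unique strict Nash equilibrium of this game, and the players can run on separate devices.

Their convergence theorem concerns a sequential algorithm, in which each player finishes before the next begins. Let $g_i=\lambda_i-\lambda_{i+1}$ denote the eigengaps of $M$. If every player starts within $\pi/4$ of its component, their Theorem 4.1 guarantees angular error $\theta$ after

$$
O\Big(k\Big[\frac{(k-1)!}{\theta}\prod_{i=1}^k\frac{16\lambda_1}{g_i}\Big]^2\Big) \tag{1}
$$

iterations. A random start is exponentially unlikely in $d$ to meet this condition. The theorem also says nothing about simultaneous updates, which are the reason to use the method. Later work proves asymptotic parallel convergence for a different update (Gemp et al., 2022), and a parallel rate for a deflation scheme whose local solver is assumed to contract from every starting point (Liao et al., 2025).

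Our contributions are:

- A global rate for simultaneous play on $M+sI$ that, for large steps, depends on $k$ only through $\log^2(2k)$.
- Polynomial rates in the same game for *every* step size, including a guarantee without eigengaps and convergence to eigenspaces when eigenvalues repeat. Gemp et al. (2021) left repeated eigenvalues open.
- For the unshifted game, the replacement of (1) by $\sum_i\lambda_1/g_i$ times a logarithm, from a random start, and a parallel rate nearly linear in $k$ in the large-step limit.

To our knowledge, these are the first finite-time guarantees for simultaneous play of this game from a random start.

## 2 PCA as a Shifted Eigen-Game

Let $M\neq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$ and orthonormal eigenvectors $v_1,\dots,v_d$. Let $P_i$ be the orthogonal projector onto $\mathrm{span}(v_1,\dots,v_i)$. Player $i\le k\le d$ controls a unit vector $\hat v_i$, and the players $j<i$ are its *parents*. Angles ignore signs, $\|\cdot\|$ is the Euclidean or operator norm, and $\ell=\lceil\log_2 2k\rceil$.

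**Player utilities.** For a shift $s\ge0$, put $C=M+sI$ and

$$
u_i(\hat v_i\mid\hat v_{j<i})=\hat v_i^\top C\hat v_i-\sum_{j<i}\frac{(\hat v_i^\top C\hat v_j)^2}{\hat v_j^\top C\hat v_j}.
$$

This is the game of Gemp et al. (2021) played on $C$. The shift changes neither eigenvectors nor the differences between eigenvalues. By their Theorem 2.1, the unique strict Nash equilibrium is therefore still $v_1,\dots,v_k$, up to signs, when $g_1,\dots,g_k>0$.

**Measures of error.** The *shortfall* of an $i$-dimensional subspace $F$ with projector $\Pi$ is the variance it misses:

$$
\mathcal E(F)=\lambda_1+\dots+\lambda_i-\operatorname{Tr}(M\Pi).
$$

For individual vectors, call $j\in\{0,\dots,k\}$ a *$g$-cut* if $j=0$ or $g_j\ge g$. The players are *$(g,\theta)$-accurate* if, for all $g$-cuts $a<b$ and all $a<i\le b$, the vector $\hat v_i$ is within angle $\theta$ of $\mathrm{span}(v_{a+1},\dots,v_b)$. When $g=\min_{i\le k}g_i$, this says that each $\hat v_i$ is within angle $\theta$ of $v_i$.

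## 3 Method

**Utility gradient.** Player $i$'s gradient is

$$
\nabla_i=2C\Big[\hat v_i-\sum_{j<i}\frac{\hat v_i^\top C\hat v_j}{\hat v_j^\top C\hat v_j}\hat v_j\Big].
$$

We study the two algorithms of Gemp et al. (2021), with full-batch gradients and exact arithmetic.

**A sequential algorithm.**

> **Algorithm 1.** For $i=1,\dots,k$ in turn, with the parents fixed, repeat $t_i$ times: replace $\hat v_i$ by the normalization of $\hat v_i+\alpha(I-\hat v_i\hat v_i^\top)\nabla_i$.

**A decentralized algorithm.**

> **Algorithm 2.** In each round, all players simultaneously replace $\hat v_i$ by the normalization of $\hat v_i+\alpha\nabla_i$, and broadcast the result.

Algorithm 2 is their variant without tangent projection. We allow $\alpha=\infty$, meaning $\hat v_i\leftarrow\nabla_i/\|\nabla_i\|$. If $C\hat v_i$ is also broadcast, a round costs each player one product with $M$ and $O(kd)$ further operations, with or without the shift.

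## 4 Convergence of EigenGame

**The obstacle.** While its parents are still moving, a player ascends the wrong utility. This could drive its overlap with its own component exponentially close to zero. An induction that waits for the parents and then charges for the recovery multiplies the running time at every level of the hierarchy.

**Regret and welfare.** We avoid that induction. Each update stretches a player's vector before normalizing it, and we call the cumulative logarithmic deficit against the equilibrium stretch the player's *regret*. By running the transposed update backwards in time, we show that each player has regret $O(\log(d/\delta))$, however slowly its parents converge. A weighted sum of the regrets then bounds the cumulative shortfall of the group.

**Theorem 4.1 (Global convergence in parallel).** *There is an absolute constant $c_0$ with the following property. Let $s\ge c_0\lambda_1\ell^2$, $\alpha\in(0,\infty]$ and $\tau=s+\frac1{2\alpha}$. Let $\delta,\theta\in(0,\frac12]$ and $0<g\le\lambda_1$. Start Algorithm 2 from a uniformly random orthonormal $k$-frame. If $d\ge c_0\ell^4(k+\log\frac1\delta)$, independent uniform unit vectors may be used instead. Each of the following holds with probability at least $1-\delta$.*

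*(i) (No gaps.) For any given $T\ge1$, at all rounds $t\ge T$ and for all $i\le k$,*

$$
\frac1i\,\mathcal E\big(\mathrm{span}(\hat v_1,\dots,\hat v_i)\big)\le\frac{4\tau}{T}\log\frac{8k\sqrt d}{\delta}.
$$

*(ii) (Any step size.) The players are $(g,\theta)$-accurate at all rounds after*

$$
T=O\Big(\frac{\tau}{g}\Big[k\log\frac d\delta+\log\frac1\theta\Big]\Big).
$$

*(iii) (Large steps.) If $\alpha\ge 2d^4/(\delta g)$, they are $(g,\theta)$-accurate at all rounds after*

$$
T=O\Big(\frac sg\log\frac{d}{\delta\theta}\Big).
$$

Appendix A contains the proof.

Taking $s=c_0\lambda_1\ell^2$ in (iii) gives the rate in the abstract. With $\alpha=\infty$, the only tuning input is an upper bound on $\lambda_1$. The factor $\ell^2$ is the cost of keeping the players nearly orthogonal, and it comes from the norm of triangular truncation. The factor $k$ in (ii) comes from adding $k$ regrets, and it does not multiply $\log(1/\theta)$.

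The term $\frac\tau g\log\frac1\theta$ cannot be improved when $g=g_1$ and $d\geq2$. Player 1 runs the power method on $I+M/\tau$. With probability $\frac12$ it starts at least as close to $v_2$ as to $v_1$, and the tangent of its error is then at least $e^{-g_1t/\tau}$ at every round $t$.

The second theorem leaves the game unchanged.

**Theorem 4.2 (Global convergence without the shift).** *Let $s=0$, $g=\min_{i\le k}g_i>0$ and $\delta,\theta\in(0,\frac12]$. Start from independent uniform unit vectors. In each case below, with probability at least $1-\delta$, every $\hat v_i$ is within angle $\theta$ of $v_i$.*

*(a) Algorithm 1 is run with $\alpha=1/(4\lambda_1)$ and*

$$
t_i=\Big\lceil\frac{8\lambda_1}{g_i}\log\frac{2k\sqrt d\,(4k\lambda_1/g)^3}{\delta\theta}\Big\rceil .
$$

*(b) Algorithm 2 is run with $\alpha=\infty$ for at least*

$$
T=O\Big(\frac1\gamma\Big[k\log(2k\kappa)+\log\frac d{\delta\theta}\Big]\Big)
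$$

*rounds, where $\gamma=\min_{i\le k}g_i/\lambda_i$ and $\kappa=\lambda_1/\lambda_k$.*

The two parts are proved in Appendices B and C.

Part (a) concerns the same updates as (1). It holds because errors do not compound down the hierarchy, so one accuracy target serves all players. Part (b) extends to finite steps by continuity. For a fixed matrix and a fixed round $t\ge T$, it holds with $2\theta$ and $2\delta$ for all sufficiently large $\alpha$. We do not quantify that threshold.

As an example, suppose the top $k$ gaps are all of order $\lambda_1/k$. Then (1) is $k^{\Theta(k)}/\theta^2$. Up to logarithms, Theorem 4.2(a) gives $k^2$ iterations and Theorem 4.1(iii) gives $k$ rounds.

## 5 Related work

Gemp et al. (2022) introduce the unbiased $\mu$-EigenGame and prove almost sure convergence of its parallel stochastic updates, without a finite-time rate. Quiroga et al. (2025) analyze zeroth-order and quantum versions of the sequential algorithm, and their bounds retain the factorial and the product in (1).

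The closest parallel rate is that of Liao et al. (2025), for parallel deflation. They assume that the local solver contracts the distance to the leading eigenvector from every starting vector. Successive workers enter their linear phases after increasing delays. For a contraction factor $1-\gamma\ge\frac12$, the delays in their bound sum to at least order $k^2/\gamma$ rounds. Our theorems need no contraction assumption, and Theorem 4.1(iii) has no polynomial factor in $k$. Gao et al. (2020, 2021) prove local linear rates and asymptotic global convergence for related triangularized eigensolvers.

For sequential deflation by explicit orthogonal projection, polynomial control of error propagation is known (Allen-Zhu and Li, 2016; Jambulapati et al., 2024). Theorem 4.2(a) gives such control for the EigenGame penalty. Theorem 4.1(iii) matches the worst-case rate of centralized orthogonal iteration up to $\ell^2$. Krylov methods have a better, square-root dependence on the gap (Musco and Musco, 2015), and we claim no improvement over them.

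Several ingredients have precedents. That an inexact gradient step with small relative error increases a Rayleigh quotient underlies the theory of preconditioned eigensolvers (Knyazev and Neymeyr, 2009). Growth and gradient-dominance inequalities like those in Lemma A.5 appear in Alimisis and Vandereycken (2022). Lemma A.7 follows the tangent analysis of the noisy power method (Hardt and Price, 2014). The logarithmic bound for triangular truncation goes back to Kwapień and Pełczyński (1970). Passing from individual regret to welfare is a familiar pattern in game theory (Roughgarden, 2015), although our notion of regret is different.

## 6 Conclusion

EigenGame's players need neither a warm start nor a turn order, and the factorial in (1) can be removed. Three questions remain open here.

**The shift.** We have no polynomial bound for unshifted simultaneous play at a prescribed finite step size.

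**Small steps.** We do not know whether the factor $k$ in Theorem 4.1(ii) is necessary.

**Other updates.** Our parallel analysis covers neither minibatches nor the tangent-projected update with a constant step size.

## A Convergence Proof

### A.1 Generalities

**Constants.** Let $\nu=c/\ell$, where $c\le1/100$ is a small absolute constant. We write $O(x)$ for a scalar, vector or matrix whose norm is at most $x$ times an absolute constant *independent of $c$*. Finitely many steps below require $c$ to be small. We fix $c$ accordingly and then choose $c_0$ large. In particular, $\lambda_1/s\le\nu^2$.

Put $h=1/\tau$, $\beta=hs\in(0,1]$, $A=I+hM$ and $\mu_i=1+h\lambda_i$. Then

$$
h\lambda_1\le\beta\nu^2,\qquad hC=\beta I+O(\beta\nu^2),\qquad A-hC=(1-\beta)I .
$$

**Notation.** Let $y_i=C^{1/2}\hat v_i/\|C^{1/2}\hat v_i\|$ and $S_i=\sum_{j<i}y_jy_j^\top$. Multiplying the update by $C^{1/2}$ and rescaling shows that the next $y_i$ is the normalization of

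$$
\tilde y_i=(A-hCS_i)y_i. \tag{2}
$$

Let $Y$ have columns $y_i$, and write $G=Y^\top Y=I+N+N^\top$ with $N$ strictly upper triangular. Let $D=\operatorname{diag}(\|\tilde y_i\|)$. With a prime marking the next round,

$$
Y'D=AY-hCYN=Y(I-\beta N)+hMY(I-N). \tag{3}
$$

The same identity holds for the first $i$ players alone, using the leading blocks of $N$ and $D$.

Let $F_i=\mathrm{span}(y_1,\dots,y_i)$ have projector $\Pi_i$. Put $\mathcal E_i=\mathcal E(F_i)$ and $\sigma_i=\|\Pi_i-P_i\|$, with $\Pi_0=P_0=0$. Define

$$
\mathrm{Reg}_i(T)=\sum_{t=0}^{T-1}\log\frac{\mu_i}{D_{ii}(t)},\qquad L=\log\frac{8k\sqrt d}{\delta}.
$$

**Standard facts.**

(F1) If $x$ is uniform on the unit sphere of a subspace of $\mathbb R^d$, and $u$ is a fixed unit vector in that subspace, then $\Pr(|\langle u,x\rangle|\le\epsilon)\le\epsilon\sqrt d$.

(F2) Taking the strictly upper triangular part of a matrix of order at most $k$ multiplies its norm by at most $\ell$. Indeed, repeated halving writes that part as a sum of at most $\ell$ matrices, each made of submatrices with disjoint rows and disjoint columns.

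(F3) Let $\Gamma\in\mathbb R^{d\times k}$ be standard Gaussian, with $d\ge k+\log(1/\delta)$. With probability at least $1-\delta/2$,

$$
\Gamma^\top\Gamma/d=I+O\Big(\sqrt{(k+\log(1/\delta))/d}\Big)
$$

(Vershynin, 2018, Section 4.6). Normalizing the columns shows that either initialization in Theorem 4.1 satisfies

$$
\|\hat V(0)^\top\hat V(0)-I\|\le\nu^2 \tag{4}
$$

with probability at least $1-\delta/2$, where $\hat V$ has columns $\hat v_i$.

(F4) Write a basis $Q$ of a $j$-dimensional subspace in the eigenbasis of $M$. Let the subscripts $1$ and $2$ denote the first $j$ coordinates and the rest. If $Q_1$ is invertible, the *slope* $Z=Q_2Q_1^{-1}$ depends only on the subspace, and its projector satisfies $\|\Pi-P_j\|\le\|Z\|$. For orthonormal $Q$, $\|Q_1^{-1}\|^2=1+\|Z\|^2$.

### A.2 Theorem and Proofs

Lemma A.1 keeps the players nearly orthogonal. Lemma A.2 bounds their regrets, and Lemma A.3 converts regret into shortfall. Lemmas A.4 and A.5 show that the shortfall decreases, and does so geometrically once it is small. Lemmas A.6 and A.7 treat large steps, and Lemma A.8 passes from subspaces to vectors.

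**Proof of Theorem 4.1.** We work on the event (4).

(i) By Lemma A.2, outside a further event of probability $\delta/2$, we have $\mathrm{Reg}_j(T)\le L$ for all $j\le k$. By Lemma A.4, $\mathcal E_i(t)$ is nonincreasing. Summing Lemma A.3 over $t<T$ therefore gives

$$
hT\,\mathcal E_i(T)\le\sum_{j\le i}\Big(1+\frac{\lambda_j}{\lambda_1}\Big)\mu_j\,\mathrm{Reg}_j(T)\le3iL. \tag{5}
$$

The span of $\hat v_1,\dots,\hat v_i$ is $C^{-1/2}F_i$, so Lemma A.5(b) completes this part.

(ii) Apply (5) at $T_0=\lceil12kL/(hg)\rceil$, so that $\mathcal E_j(T_0)\le g/4$ for all $j$. At every $g$-cut $0<j<d$, Lemmas A.4 and A.5(c) give $\mathcal E_j'\le(1-hg/2)\mathcal E_j$ from then on. By Lemma A.5(a), $\sigma_j\le\theta/11$ at all rounds after $T_0+O(\frac\tau g\log\frac1\theta)$. For $j=0$ or $j=d$, we always have $\sigma_j=0$. Now apply Lemma A.8, noting that $1/\beta\le\tau/g$.

(iii) By Lemmas A.6 and A.7, outside a further event of probability $\delta/2$, every $g$-cut satisfies

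$$
\sigma_j(t)\le(2d^4/\delta)(1-hg/4)^t.
$$

Here $\tau\le2s$, so Lemma A.8 again gives the claim. ∎

**Lemma A.1 (Near orthogonality).** *If (4) holds, then at every round*

$$
\|N\|\le\nu,\qquad D=I+O(\beta\nu^2),\qquad Y'=Y+O(\beta\nu).
$$

*The same is true for any initial group of players that satisfies (4).*

*Proof.* Since $(C/s)^{1/2}=I+O(\nu^2)$, initially $G=I+O(\nu^2)$. By (F2), $\|N\|=O(\ell\nu^2)=O(c\nu)\le\nu$.

Suppose $\|N\|\le\nu$ at some round. By (3),

$$
DG'D=(I-\beta N)^\top G(I-\beta N)+O(h\lambda_1)=I+(1-\beta)(N+N^\top)+O(\beta\nu^2).
$$

The diagonal gives the estimate for $D$, and (3) then gives the estimate for $Y'$. It also follows that $G'=I+(1-\beta)(N+N^\top)+O(\beta\nu^2)$. By (F2),

$$
\|N'\|\le(1-\beta)\nu+O(c\beta\nu)\le\nu. \qquad ∎
$$

**Lemma A.2 (Each player has small regret).** *Fix $i$ and $T\ge1$. The probability that (4) holds and $\mathrm{Reg}_i(T)>L$ is at most $\delta/(2k)$.*

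*Proof.* Condition on the initial vectors of the parents, and assume that they satisfy (4) among themselves. This fixes their entire trajectories. In this proof, $Y_t$ contains only the $i-1$ parents at round $t$. Put $B_t=A-hCY_tY_t^\top$. By (2),

$$
\prod_{t<T}D_{ii}(t)=\|B_{T-1}\cdots B_0\,y_i(0)\|. \tag{6}
$$

By counting dimensions, there is a unit vector $w_T\in\mathrm{span}(v_1,\dots,v_i)$ with $Y_{T-1}^\top Cw_T=0$. For $t=T-1,\dots,0$, define

$$
z_t=Y_t^\top Cw_{t+1},\qquad w_t=B_t^\top w_{t+1}=Aw_{t+1}-hY_tz_t .
$$

For $w\ne0$, let

$$
\rho(w)=\frac{w^\top Mw}{\|w\|^2},\qquad r(w)=\|Mw-\rho(w)w\|=\min_{\lambda\in\mathbb R}\|Mw-\lambda w\|.
$$

We prove by backward induction that

$$
\|z_t\|\le\tfrac14r(w_{t+1}). \tag{7}
$$

This holds at $t=T-1$, since $z_{T-1}=0$. Assume it at $t$, and abbreviate $w=w_{t+1}$, $\rho=\rho(w)$, $\xi=(M-\rho I)w$ and $r=\|\xi\|$. Then

$$
w_t=(1+h\rho)w+h\psi,\qquad \psi=\xi-Y_tz_t,\qquad\|\psi-\xi\|\le r/3. \tag{8}
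$$

In particular, $\|w_t\|=(1+O(\nu^2))\|w\|>0$. Applying $M-\rho(w_t)I$ to (8) gives

$$
r(w_t)\ge r-\tfrac43h\lambda_1r\ge(1-\beta/2)r. \tag{9}
$$

*Step 1: the induction closes.* Let $t\ge1$, and let $Y,N,D$ refer to the parents at round $t-1$. From (3) and the definition of $w_t$,

$$
Dz_t=Y^\top ACw-hN^\top Y^\top C^2w,\qquad z_{t-1}=Y^\top CAw-hY^\top CY_tz_t .
$$

Since $A$ and $C$ commute,

$$
z_{t-1}=(D-hY^\top CY_t)z_t+hN^\top Y^\top C^2w .
$$

Lemma A.1 gives $D-hY^\top CY_t=(1-\beta)I+O(\beta\nu)$. By (8) and $h(s+\rho)\le2\beta\le2$,

$$
Cw=(s+\rho)w+\xi=\frac{s+\rho}{1+h\rho}\,w_t+O(r).
$$

Since $Y^\top Cw_t=z_{t-1}$, it follows that $\|hY^\top C^2w\|=O(\beta)(\|z_{t-1}\|+r)$. Hence

$$
\|z_{t-1}\|\le(1-\beta)\tfrac r4+O(\beta\nu)\big(\|z_{t-1}\|+r\big).
$$

For small $c$ this implies $\|z_{t-1}\|\le(1-\beta/2)r/4$. By (9), this is at most $r(w_t)/4$. Thus (7) and (8) hold for all $t$.

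*Step 2: the Rayleigh quotient increases backwards.* By (8) and $w^\top\xi=0$,

$$
w_t^\top(M-\rho I)w_t=2h(1+h\rho)\xi^\top\psi+h^2\psi^\top(M-\rho I)\psi\ge\tfrac43hr^2-2h^2\lambda_1r^2\ge hr^2 .
$$

Therefore

$$
\Delta_t:=\rho(w_t)-\rho(w_{t+1})\ge\frac{hr^2}{2\|w\|^2}\ge0.
$$

So $\rho(w_t)\ge\rho(w_T)\ge\lambda_i$ for all $t$, and $\sum_t\Delta_t\le\lambda_1$.

*Step 3: the norm grows.* The identity $z_t=(s+\rho)Y_t^\top w+Y_t^\top\xi$ gives $\|Y_t^\top w\|\le2r/s$. Consequently,

$$
\frac{\|w_t\|}{\|w\|}\ge\frac{\langle w_t,w\rangle}{\|w\|^2}\ge1+h\rho-\frac{hr^2}{2s\|w\|^2}\ge\mu_i\Big(1-\frac{\Delta_t}s\Big).
$$

Multiplying over $t$ gives $\|w_0\|\ge(1-\lambda_1/s)\mu_i^T\ge\mu_i^T/2$. At $t=0$, equation (8) and $h\le1/s$ also give

$$
\|Y_0^\top w_0\|=O(r/s)=O(\nu^2)\|w_0\|.
$$

*Step 4: the random start.* The vector $x=C^{1/2}w_0$ depends only on the parents, and $\|x\|\ge\sqrt s\,\|w_0\|$. Under independent initialization, $\hat v_i(0)$ is uniform on the whole sphere. Under orthonormal initialization, it is uniform on the sphere orthogonal to the parents. In that case the component of $x$ in their span has norm at most $\sqrt{2s}\,\|Y_0^\top w_0\|=O(\nu^2)\|x\|$.

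In both cases, (F1) gives

$$
|\langle x,\hat v_i(0)\rangle|\ge\frac{\|x\|}{\sqrt2}\cdot\frac{\delta}{2k\sqrt d}
$$

except with probability $\delta/(2k)$. Since $\|C^{1/2}\hat v_i(0)\|\le\sqrt{2s}$, the right side of (6) is then at least

$$
|\langle w_0,y_i(0)\rangle|\ge\frac{\delta\|w_0\|}{4k\sqrt d}\ge e^{-L}\mu_i^T. \qquad ∎
$$

**Lemma A.3 (Welfare inequality).** *Let $\omega_j=1+\lambda_j/\lambda_1$. Under (4), at every round and for every $i\le k$,*

$$
h\,\mathcal E_i\le\sum_{j\le i}\omega_j\mu_j\log\frac{\mu_j}{D_{jj}}.
$$

*Proof.* Restrict to the first $i$ players. Let $n_j$ be column $j$ of $N$, and put $f_j=Yn_j$ and $\xi_j=(M-\lambda_jI)y_j$. Then

$$
\tilde y_j=\mu_jy_j+h\xi_j-hCf_j,\qquad y_j^\top Cf_j=(s+\lambda_j)\|n_j\|^2+\xi_j^\top f_j,
$$

and $\|hCf_j\|\le(1+O(\nu))\beta\|n_j\|$. Expanding $\|\tilde y_j\|^2$ and using $\beta^2\le\beta=hs$, we obtain

$$
D_{jj}^2-\mu_j^2\le2h\mu_j\,y_j^\top\xi_j-(1-O(\nu))hs\|n_j\|^2+O(h)\|\xi_j\|\|n_j\|+h^2\|\xi_j\|^2 .
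$$

Now use $\log x\le(x^2-1)/2$, the bound $h\le1/s$, and the arithmetic–geometric mean inequality on the cross term:

$$
\frac{\mu_j}h\log\frac{D_{jj}}{\mu_j}\le y_j^\top\xi_j-\frac s4\|n_j\|^2+O(1/s)\|\xi_j\|^2 . \tag{10}
$$

Let $Q=YG^{-1/2}$, an orthonormal basis of $F_i$ with columns $q_j$. Put $e_j=y_j-q_j$ and $\zeta_j=(M-\lambda_jI)q_j$. Then

$$
\sum_j\|e_j\|^2=\|G^{1/2}-I\|_F^2\le2\|N\|_F^2,
$$

and

$$
y_j^\top\xi_j\le q_j^\top\zeta_j+\frac{32}s\|\zeta_j\|^2+\Big(\frac s{32}+\lambda_1\Big)\|e_j\|^2,\qquad\|\xi_j\|^2\le2\|\zeta_j\|^2+2\lambda_1^2\|e_j\|^2 .
$$

Sum (10) with the weights $\omega_j\in[1,2]$. The terms in $e_j$ total at most $(s/8+O(\lambda_1))\|N\|_F^2$, and the negative terms in $n_j$ absorb them. Thus

$$
\frac1h\sum_j\omega_j\mu_j\log\frac{D_{jj}}{\mu_j}\le\sum_jq_j^\top\zeta_j+\frac1{\lambda_1}\sum_j\lambda_jq_j^\top\zeta_j+O(1/s)\sum_j\|\zeta_j\|^2 . \tag{11}
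$$

The first sum on the right is $-\mathcal E_i$. Ky Fan's inequality $\operatorname{Tr}(Q^\top M^2Q)\le\sum_{j\le i}\lambda_j^2$ gives

$$
\sum_j\|\zeta_j\|^2=\operatorname{Tr}(Q^\top M^2Q)-\sum_j\lambda_j^2-2\sum_j\lambda_jq_j^\top\zeta_j\le-2\sum_j\lambda_jq_j^\top\zeta_j .
$$

Since $\lambda_1/s\le\nu^2$, the last two terms of (11) have a nonpositive sum. ∎

**Lemma A.4 (Motion of the subspaces).** *Assume (4). Let $Q=YG^{-1/2}$ for the first $i$ players, and let $R=(I-\Pi_i)MQ$. Then $F_i'$ is the range of $Q+hMQ(I+K)$ for some $K=O((1-\beta)\nu)$. Moreover,*

$$
\mathcal E_i'\le\mathcal E_i-h\|R\|_F^2.
$$

*Proof.* Multiply (3) on the right by $(I-\beta N)^{-1}G^{-1/2}$. This gives the first claim, with

$$
K=-(1-\beta)\,G^{1/2}N(I-\beta N)^{-1}G^{-1/2}.
$$

Let $H=Q^\top MQ$, so that $MQ=QH+R$. Then $F_i'$ is also the range of $Q+W$, where

$$
W=hRJ,\qquad J=(I+K)\big(I+hH(I+K)\big)^{-1}=I+O(\nu),\qquad Q^\top W=0.
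$$

The matrix $H_+=(Q+W)^\top M(Q+W)$ is positive semidefinite and has norm at most $2\lambda_1$. Hence

$$
\operatorname{Tr}(M\Pi_i')=\operatorname{Tr}\big((I+W^\top W)^{-1}H_+\big)\ge\operatorname{Tr}H+2\operatorname{Tr}(R^\top W)-2\lambda_1\|W\|_F^2 .
$$

The last two terms sum to at least $(2-O(\nu))h\|R\|_F^2\ge h\|R\|_F^2$. ∎

**Lemma A.5 (Properties of the shortfall).** *Let $F$ have dimension $0<j<d$, orthonormal basis $Q$ and projector $\Pi$. Put $R=(I-\Pi)MQ$.*

*(a) $\mathcal E(F)\ge g_j\|\Pi-P_j\|^2$.*

*(b) $\mathcal E(C^{-1/2}F)\le(1+\lambda_1/s)\,\mathcal E(F)$.*

*(c) If $\mathcal E(F)\le g_j/4$, then $\|R\|_F^2\ge\frac12g_j\,\mathcal E(F)$.*

*Proof.* Since $\operatorname{Tr}\Pi=j$,

$$
\mathcal E(F)=\sum_{l\le j}(\lambda_l-\lambda_j)\operatorname{dist}(v_l,F)^2+\sum_{l>j}(\lambda_j-\lambda_l)\operatorname{dist}(v_l,F^\perp)^2 .
$$

All terms are nonnegative. The second sum is at least $g_j\|\Pi(I-P_j)\|_F^2$, which proves (a).

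For (b), note that $(C^{-1/2}F)^\perp=C^{1/2}F^\perp$. The maps $C^{\pm1/2}$ fix the line through each $v_l$ and have condition number at most $\sqrt{1+\lambda_1/s}$. Each distance above therefore grows by at most that factor.

For (c), assume $g_j>0$ and write $\mathcal E=\mathcal E(F)$. Let $H$ and $H_\perp$ be the compressions of $M$ to $F$ and $F^\perp$. By interlacing, the $l$th largest eigenvalue of $H$ is at most $\lambda_l$, and that of $H_\perp$ is at least $\lambda_{j+l}$. In both cases the differences sum to $\mathcal E$. So

$$
\lambda_{\min}(H)-\lambda_{\max}(H_\perp)\ge g_j-2\mathcal E\ge g_j/2.
$$

Write $P_j$ in blocks $P^{11},P^{21},P^{22}$ relative to $F\oplus F^\perp$. Put $x^2=\operatorname{Tr}P^{22}=\operatorname{Tr}(I-P^{11})$. Since $P_j^2=P_j$, we have $\|P^{21}\|_F\le x$. Therefore

$$
\begin{aligned}
\mathcal E&=\operatorname{Tr}(MP_j)-\operatorname{Tr}H\\
&\le-\operatorname{Tr}\big(H(I-P^{11})\big)+\operatorname{Tr}(H_\perp P^{22})+2x\|R\|_F\\
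&\le-\tfrac12g_jx^2+2x\|R\|_F\le2\|R\|_F^2/g_j. \qquad ∎
\end{aligned}
$$

**Lemma A.6 (Initial slopes).** *Let $s\ge0$ with $s+\lambda_k>0$, and use either random initialization. With probability at least $1-\delta/2$, every $F_j(0)$ with $1\le j\le k$ has a slope of norm at most $B:=2d^4/\delta$.*

*Proof.* The span of the first $j$ initial vectors is distributed as the range of a standard Gaussian $\Gamma\in\mathbb R^{d\times j}$. Each entry of $\Gamma_2\Gamma_1^{-1}$ has the form $\langle x,n\rangle/\langle x',n\rangle$. Here $x$ is a row of $\Gamma_2$, $x'$ is a row of $\Gamma_1$, and $n$ is a unit normal to the other rows of $\Gamma_1$. The entry is therefore standard Cauchy.

There are at most $d^3$ entries over all $j$. With probability at least $1-\delta/2$, each has magnitude at most $2d^3/\delta$, so each matrix has norm at most $B$. Applying $C^{1/2}$ replaces a slope $Z$ by $C_2^{1/2}ZC_1^{-1/2}$, whose norm is no larger. ∎

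**Lemma A.7 (Large steps).** *Assume (4) and $\alpha\ge B/g$. Let $0<j<d$ be a $g$-cut, and let $F_j$ have slope $Z$ with $\|Z\|\le B$. Then $\|Z'\|\le(1-hg/4)\|Z\|$.*

*Proof.* In Lemma A.4 we have $\|K\|\le1-\beta\le1/(2\alpha s)$. By (F4), the matrix $\hat K=Q_1KQ_1^{-1}$ satisfies

$$
\lambda_1\|\hat K\|\le\frac{B\lambda_1}{\alpha s}\le\frac g4.
$$

Multiplying $Q+hMQ(I+K)$ on the right by $Q_1^{-1}$ shows that

$$
Z'=(A_2Z+hM_2Z\hat K)(A_1+hM_1\hat K)^{-1},
$$

where the subscripts on $A$ and $M$ denote their diagonal blocks. The inverse exists, and

$$
\|Z'\|\le\frac{1+h\lambda_{j+1}+hg/4}{1+h\lambda_j-hg/4}\,\|Z\|\le(1-hg/4)\|Z\|. \qquad ∎
$$

**Lemma A.8 (From subspaces to vectors).** *Assume (4). Suppose $\sigma_j\le\epsilon:=\theta/11$ for every $g$-cut $j$ at all rounds from $T'$ on. Then the players are $(g,\theta)$-accurate at all rounds after $T'+\frac2\beta\log\frac2\epsilon$.*

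*Proof.* Fix cuts $a<b$. Let $Y_+$ consist of columns $a+1,\dots,b$ of $Y$, and let $N_+,D_+$ be the corresponding diagonal blocks. Put $S=S_{a+1}$ and $x=\|P_aY_+\|\le2$.

We have $\|S-\Pi_a\|\le2\nu$ and $S-P_a=(\Pi_a-P_a)+(S-\Pi_a)\Pi_a$. Hence

$$
\|(S-P_a)Y_+\|\le(1+O(\nu))\sigma_a+2\nu x.
$$

By (3),

$$
P_aY_+'D_+=(1-\beta)P_aY_+-hC\big[P_a(S-P_a)Y_++P_aY_+N_+\big].
$$

Together with Lemma A.1, this gives $x'\le(1-\beta/2)x+2\beta\sigma_a$. So $x\le5\epsilon$ after the stated round.

Each $y_i$ with $a<i\le b$ is then within distance $x+\sigma_b\le6\epsilon$ of $\mathrm{span}(v_{a+1},\dots,v_b)$. This span is invariant under $C^{-1/2}$, whose condition number is at most $\sqrt{1+\nu^2}$. So $\hat v_i$ is within distance $7\epsilon$ of it, and within angle $7\pi\epsilon/2\le\theta$. ∎

## B Error Propagation

A player's error has a part along earlier eigenvectors and a part along later ones. Only the later part displaces a child's optimum to first order, and it does so only along earlier eigenvectors. Tracking the two parts separately prevents any growth down the hierarchy.

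**Proof of Theorem 4.2(a).** Put $m=4k\lambda_1/g\ge4$ and $\epsilon=\theta/m^3$. Note that $\kappa=\lambda_1/\lambda_k\le m/4$. We show by induction that the returned vectors satisfy

$$
\|(I-P_j)\hat v_j\|\le\epsilon,\qquad\sin\angle(\hat v_j,v_j)\le m\epsilon. \tag{12}
$$

The second bound implies the theorem.

Assume (12) for $j<i$. Let $y_j$ be the normalization of $M^{1/2}\hat v_j$, and let $p_j=M^{1/2}y_j$. Player $i$'s utility is the quadratic form of

$$
U=M-\sum_{j<i}p_jp_j^\top=M(I-P_{i-1})+E,\qquad E=\sum_{j<i}M^{1/2}(v_jv_j^\top-y_jy_j^\top)M^{1/2}.
$$

We have $\sin\angle(y_j,v_j)\le\sqrt\kappa\tan\angle(\hat v_j,v_j)\le2\sqrt\kappa\,m\epsilon$. Hence

$$
\|E\|\le2k\lambda_1\sqrt\kappa\,m\epsilon\le g/8.
$$

Let $(\mu,x)$ be the top eigenpair of $U$, with $\|x\|=1$. By Weyl's inequality, $\mu\ge\lambda_i-g/8$, and all other eigenvalues of $U$ are at most $\lambda_{i+1}+g/8$.

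*Location of the maximizer.* Since $\hat v_j^\top M\hat v_j\ge\lambda_j/2$, we have

$$
\|p_j\|\le\sqrt{\lambda_1},\qquad\|(I-P_j)p_j\|\le\sqrt{2\lambda_1}\,\epsilon.
$$

Therefore $(U-\lambda_iI)v_i=-\sum_{j<i}p_j(p_j^\top v_i)$ has norm at most $\sqrt2\,k\lambda_1\epsilon$. Its norm is also at least $\frac78g\sin\angle(x,v_i)$. Thus

$$
\sin\angle(x,v_i)\le m\epsilon/2.
$$

It follows that $|p_j^\top x|\le\sqrt{2\lambda_1}\,\epsilon+\sqrt{\lambda_1}\,m\epsilon/2\le\sqrt{\lambda_1}\,m\epsilon$. Projecting the equation $Ux=\mu x$ gives

$$
(\mu I-M)(I-P_i)x=-\sum_{j<i}(I-P_i)p_j\,(p_j^\top x).
$$

Consequently,

$$
\|(I-P_i)x\|\le\frac{8\sqrt2\,k\lambda_1m\epsilon^2}{7g}\le\frac{m^2\epsilon^2}2\le\frac\epsilon2.
$$

So (12) holds for player $i$ once $\tan\angle(\hat v_i,x)\le\epsilon/2$.

*Convergence to the maximizer.* One step multiplies $\hat v_i$ by $I+(U-uI)/(2\lambda_1)$, where $u=\hat v_i^\top U\hat v_i$, and normalizes. The spectrum of $U$ lies in $[-\lambda_1,\lambda_1]$, so this matrix has eigenvalues in $[0,2]$. Its top eigenvector is $x$, and its top gap is at least $g_i/(4\lambda_1)$. Each step therefore multiplies $\tan\angle(\hat v_i,x)$ by at most $1-g_i/(8\lambda_1)$.

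The initial vector is independent of $x$. By (F1), the initial tangent is at most $k\sqrt d/\delta$, except with probability $\delta/k$. After $t_i$ steps it is at most $\epsilon/2$. A union bound over the players finishes the proof. ∎

## C Simultaneous Play Without the Shift

With $s=0$ and $\alpha=\infty$, the subspaces follow subspace iteration exactly, but the vectors spanning them may become exponentially ill conditioned. The repair per round also improves exponentially with elapsed time. The elapsed time thus cancels, and each player adds only a fixed delay.

**Proof of Theorem 4.2(b).** Use the notation $y_i,S_i,F_i,\Pi_i$ of Appendix A with $C=M$. The updates are

$$
\hat v_i'\propto M^{1/2}(I-S_i)y_i,\qquad y_i'\propto M(I-S_i)y_i .
$$

Hence $F_i(t)=M^tF_i(0)$. Almost surely these spaces have dimension $i$ for all $t$, so the iteration is well defined. On the event of Lemma A.6, their slopes contract by a factor at most $1-\gamma$ per round. Thus

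$$
\|\Pi_i(t)-P_i\|\le\eta_t:=Be^{-\gamma t}\qquad(i\le k). \tag{13}
$$

We track $r_i=\|\Pi_{i-1}y_i\|/\|(I-\Pi_{i-1})y_i\|$. Note that $r_1=0$.

*A bound for all rounds.* Choose a unit vector $n_0\in\mathrm{span}(v_1,\dots,v_i)$ orthogonal to $F_{i-1}(0)$, depending only on the parents. By (F1), except with probability $\delta/(2k)$,

$$
|\langle n_0,y_i(0)\rangle|\ge\frac{\delta}{2k\sqrt{\kappa d}}\ge\frac1{\kappa B}.
$$

Assume this for every $i$. The total failure probability is now at most $\delta$.

Let $n_t=M^{-t}n_0$, with the inverse taken on $\mathrm{span}(v_1,\dots,v_i)$. Then $n_t\perp F_{i-1}(t)$ and $\|n_t\|\le\lambda_k^{-t}$. At round $t$,

$$
\langle n_{t+1},M(I-S_i)y_i\rangle=\langle n_t,y_i\rangle,\qquad\|M(I-S_i)\|\le k\lambda_1.
$$

It follows that $\operatorname{dist}(y_i(t),F_{i-1}(t))\ge(k\kappa)^{-t}/(\kappa B)$, and so

$$
r_i(t)\le\kappa B\,(k\kappa)^t. \tag{14}
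$$

*A recursion for late rounds.* Suppose $\eta_t\le1/(12\kappa)$. Write $y_i\propto q+f$, where $q$ is a unit vector orthogonal to $F_{i-1}$, $f\in F_{i-1}$ and $\|f\|=r_i$. Then

$$
(I-S_i)y_i\propto q+(\Pi_{i-1}-S_i)f. \tag{15}
$$

The norm of $\Pi_{i-1}-S_i$ equals the distance from the parents' Gram matrix to the identity. It is at most $k\max_{j<i}r_j$.

Since $qq^\top=\Pi_i-\Pi_{i-1}$, (13) gives $\sin\angle(q,v_i)\le2\eta_t$, and hence $\|(M-\lambda_iI)q\|\le2\lambda_1\eta_t$. It also gives $\|\Pi_{i-1}'q\|\le\|\Pi_{i-1}'-\Pi_{i-1}\|\le2\eta_t$. Therefore

$$
\|\Pi_{i-1}'Mq\|\le4\lambda_1\eta_t,\qquad\|(I-\Pi_{i-1}')Mq\|\ge\lambda_i-6\lambda_1\eta_t\ge\lambda_k/2 .
$$

The matrix $M$ maps the second term of (15) into $F_{i-1}'$. We conclude that

$$
r_i(t+1)\le8\kappa\eta_t+2k\kappa\,r_i(t)\max_{j<i}r_j(t). \tag{16}
$$

*Adding the delays.* Define

$$
\epsilon_t=48\kappa\eta_t,\qquad T_1=\Big\lceil\frac2\gamma\log(576k\kappa^2B)\Big\rceil,\qquad T_i=T_{i-1}+\Big\lceil\frac2\gamma\log(ek\kappa)\Big\rceil .
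$$

For $t\ge T_1$, we have $\eta_t\le1/(12\kappa)$ and $2k\kappa\epsilon_t\le e^{-\gamma t/2}/6$.

We claim that $r_i(t)\le\epsilon_t$ for all $t\ge T_i$. This is trivial for $i=1$. Assume it for the parents of $i$, and put $x_t=r_i(t)/\epsilon_t$. By (14) and $\gamma\le1$, we have $x_t\le(ek\kappa)^t$. For $t\ge T_{i-1}$, (16) gives

$$
x_{t+1}\le\frac e6\big(1+e^{-\gamma t/2}x_t\big)\le\max\{1,\;e^{-\gamma t/2}x_t\}.
$$

Iterating,

$$
x_{T_{i-1}+n}\le\max\big\{1,\;(ek\kappa\,e^{-\gamma n/2})^{T_{i-1}}\big\}.
$$

The right side equals $1$ once $n\ge T_i-T_{i-1}$, which proves the claim.

For $t\ge T_k$, the second term of (15) has norm at most $k\epsilon_t^2\le\epsilon_t$. The tangent of the angle between $(I-S_i)y_i$ and $v_i$ is thus $O(\epsilon_t)$. Multiplication by $M^{1/2}$ increases this tangent by a factor at most $\sqrt\kappa$. Hence

$$
\tan\angle\big(\hat v_i(t+1),v_i\big)=O\big(\kappa^{3/2}Be^{-\gamma t}\big)\qquad\text{for all }t\ge T_k\text{ and }i\le k.
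$$

Substituting $B=2d^4/\delta$ and the value of $T_k$ gives the stated number of rounds. ∎
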